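\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Almost all regular graphs of fixed degree\\ achieve the worst-case Stinson bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information ratio of a graph measures how large the shares must be in a perfect secret sharing scheme whose minimal qualified sets are the edges. By Stinson's bound it is at most $(\delta+1)/2$ for maximal degree $\delta$. The families known to achieve this value, such as the cubes with pendant vertices of Gyarmati and Ligeti, are specially constructed. We show that equality is typical. For $3\le\delta\le\frac19\ln n$, almost every $\delta$-regular graph on $n$ vertices has worst-case ratio exactly $(\delta+1)/2$. For fixed $\delta\ge3$, almost every such graph has average ratio exactly $(\delta+1)/2-3t/(4n)$, where $t$ is its number of triangles. We also determine both ratios for every graph of maximal degree $\delta\ge3$ and girth at least $\min\{2\delta,\,4\delta/\ln\delta+14\}$, and for every planar graph of girth at least $14$. On these graphs no perfect scheme, linear or not, improves on fractional covering with stars.
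\end{abstract}

\section{Introduction}

In a perfect secret sharing scheme, a notion due to Shamir \cite{shamir} and Blakley \cite{blakley}, each participant receives a share of a secret. The qualified sets of participants can compute the secret, and all other sets learn nothing about it. A graph specifies such a system by declaring a set of vertices qualified when it contains an edge. The cost of a scheme is the size of the largest share, or of the average share, divided by the size of the secret. The optimal costs are the worst-case and the average information ratio of the graph.

Exact values are known for few infinite families. The worst case was settled for trees by Csirmaz and Tardos \cite{trees}, for cubes by Csirmaz \cite{cube}, and for a class of graphs of girth at least six without adjacent high-degree vertices by Csirmaz and Ligeti \cite{family}. Many small graphs of girth at least five are treated in \cite{small}. The average case is known for trees and for some unicyclic and bipartite graphs \cite{lufu1,lufu2}. For random graphs, Beimel and Farr\`as \cite{almostall} gave asymptotic estimates of the share size.

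Stinson \cite{stinson} bounded both ratios by $(\delta+1)/2$, where $\delta$ is the maximal degree. Blundo et al.\ \cite{tight} proved equality for a family defined by van Dijk \cite{dijk}. Csirmaz and Ligeti \cite{girth} enlarged this family and showed that some of its members have arbitrarily large girth. Gyarmati and Ligeti \cite{source} found examples with only $2^\delta$ vertices in the worst case and $3\cdot2^{\delta-1}$ in the average case. Their key lemma says that if a leaf is attached to each vertex of a cube, then the total relative share size on the cube is at least the number of its vertices plus the number of its edges. All these proofs follow the recursive structure of the graph.

We ask whether such structure is needed, or whether a typical regular graph already achieves the bound. We first prove the inequality of \cite{source} with an arbitrary graph in place of the cube, provided that no short cycle is involved. On graphs of large girth the resulting inequalities turn out to be the only constraints on the share sizes. This determines both ratios for every graph of maximal degree $\delta\ge3$ that is a union of $k$ forests and has girth at least $\min\{2\delta,\,6k+2,\,4\delta/\ln\delta+14\}$ (Theorem \ref{thm.girth}). It extends the theorem on trees, and it shows that \emph{every} $\delta$-regular graph of this girth achieves the Stinson bound.

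A random $\delta$-regular graph on $n$ vertices usually has some short cycles. We show that with high probability they do not affect the worst case if $3\le\delta\le\frac19\ln n$ (Theorem \ref{thm.worst}). Thus the bound is typical already on a number of vertices exponential in $\delta$, although the base is larger than in \cite{source}. In the average case, for fixed $\delta\ge3$, each triangle lowers the optimal total share size by exactly $3/4$ of the size of the secret, and longer cycles have no effect (Theorem \ref{thm.average}).

\section{Preliminaries}

All graphs are finite and simple. As usual, $AB$ stands for $A\cup B$, and a vertex is identified with its singleton.

\begin{definition}
A perfect scheme on $G=(V,E)$ consists of jointly distributed finite random variables $\xi_v$ $(v\in V)$ and a non-constant secret $\xi$. The family $\xi_A=(\xi_v)_{v\in A}$ must determine $\xi$ if $A$ contains an edge, and must be independent of $\xi$ otherwise. Put $f(A)=\mathbf H(\xi_A)/\mathbf H(\xi)$, where $\mathbf H$ is the Shannon entropy. The worst-case and average information ratios are the following infima over all perfect schemes:
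$$\sigma(G)=\inf\max_{v\in V}f(v),\qquad \overline\sigma(G)=\inf\frac1{|V|}\sum_{v\in V}f(v).$$
\end{definition}

A star is a subgraph $K_{1,r}$, $r\ge1$, with a designated center. A \emph{star cover} gives weights $\mu_S\ge0$ to the stars of $G$ so that the stars containing any given edge have total weight at least $1$. The \emph{load} of a vertex is the total weight of the stars containing it.

\begin{theorem}[Stinson \cite{stinson}]\label{thm.stinson}
For every star cover with rational weights there is a perfect linear scheme in which each $f(v)$ is at most the load of $v$. In particular, $\overline\sigma(G)\le\sigma(G)\le(\delta+1)/2$ if $G$ has maximal degree $\delta$.
\end{theorem}

Our lower bounds use the entropy method, see \cite{trees,source}. The function $f$ of every scheme has the following properties.
\begin{itemize}
\item[(a)] $f(\emptyset)=0$, and $f$ is monotone and submodular.
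\item[(b)] $f(B)\ge f(A)+1$ if $A\subseteq B$, the set $B$ contains an edge and $A$ does not.
\item[(c)] $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)+1$ if $A$ and $B$ both contain an edge and $A\cap B$ does not.
\end{itemize}
From now on $f$ is any function with these properties. Let $h(A)=f(A)$ if $A$ is independent, and $h(A)=f(A)-1$ otherwise. For an actual scheme, $h$ is the normalized entropy conditioned on the secret. By (a) and (b), $h$ is monotone. Subtracting the indicator of the qualified sets can harm submodularity only in the situation of (c), so $h$ is also submodular. Hence
$$h(v\mid C)=h(Cv)-h(C)$$
is nonnegative and does not increase when $C$ grows. Also $h(v\mid\emptyset)=h(v)=f(v)$.

\section{Results}

We begin with a general lower bound. We then apply it to graphs of large girth, and to random regular graphs in the worst and the average case.

\subsection{Coronas in place of cubes}

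The \emph{corona} $H^*$ of a graph $H$ is obtained by joining a new leaf $x'$ to each vertex $x$. We call $xx'$ a \emph{leaf edge}, and the edges of $H$ \emph{inner edges}. Lemma 3 of \cite{source} states that $\sum_{x\in V(H)}f(x)\ge|E(H^*)|$ when $H$ is a cube and $G=H^*$. We shall allow the corona to wind around $G$ several times.

\begin{definition}
An \emph{immersion} $\pi\colon H^*\to G$ is a graph homomorphism that is injective on the neighborhood of each vertex. Let $g(\pi)$ be the length of a shortest cycle of $G$ containing an edge of the image $\pi(H^*)$, or $\infty$ if there is none. A path in $H^*$ is \emph{closing} if it has at least two edges, $\pi$ is injective on it, and the images of its ends are adjacent.
\end{definition}

An immersion maps non-backtracking walks to non-backtracking walks, and a walk in $H^*$ is determined by its first vertex and its image. A closing path has at least $g(\pi)-1$ edges.

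The next lemma will give one unit for each edge of $H^*$. It refines a step used by Csirmaz \cite{impossible} for complete graphs with leaves. The important feature of \eqref{eq.exchange} is that both vertices keep a term on the right-hand side, so both can be used again.

\begin{lemma}\label{lem.exchange}
Let $uv\in E$ and $C,D\subseteq V$, and suppose that $Cu$ and $Cv$ are independent. Then
\begin{align}
h(v\mid C)&\ge h(v\mid Cu)+1,\label{eq.edge}\\
h(v\mid C)+h(u\mid D)&\ge h(v\mid CD)+h(u\mid CDv)+1.\label{eq.exchange}
\end{align}
\end{lemma}

\begin{proof}
Among $C$, $Cu$, $Cv$ and $Cuv$, only the last contains an edge. So \eqref{eq.edge} is the submodularity of $f$ for $Cu$ and $Cv$. It gives $h(v\mid C)\ge h(v\mid CDu)+1$. Add $h(u\mid D)\ge h(u\mid CD)$ and use
$$h(v\mid CDu)+h(u\mid CD)=h(CDuv)-h(CD)=h(v\mid CD)+h(u\mid CDv).\qedhere$$
\end{proof}

We apply these inequalities edge by edge, in a suitable order. The set $R$ in the next definition is empty everywhere except in Section \ref{sec.average}.

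\begin{definition}
Let $R\subseteq V(H)$. A \emph{schedule with reserve $R$} is a linear order on the edges of $H^*$ that have an end in $V(H)\setminus R$, in which every inner edge $xy$ is preceded by exactly one of $xx'$ and $yy'$. A walk along scheduled edges $e_1,\dots,e_j$ is \emph{unimodal} if $e_1<\dots<e_i>\dots>e_j$ for some $1\le i\le j$. It is \emph{descending} if $i=1$. The schedule is \emph{clean} for $\pi$ if no closing path is unimodal.
\end{definition}

\begin{lemma}\label{lem.schedule}
Suppose that an immersion $\pi\colon H^*\to G$ has a clean schedule with reserve $R$, consisting of $N$ edges. Then there are independent sets $C_x\subseteq V$, $x\in R$, such that
$$\sum_{x\in V(H)}f(\pi(x))\ge N+\sum_{x\in R}h(\pi(x)\mid C_x).$$
Every element of $C_x$ is the image of the last vertex of a descending walk from $x$ with at least two edges.
\end{lemma}

\begin{proof}
We first show that
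\begin{itemize}
\item[$(*)$] the ends of a unimodal walk with at least two edges have non-adjacent images.
\end{itemize}
Take a shortest counterexample, with image $w_0,\dots,w_j$. It does not backtrack. So if $w_a=w_b$ with $a<b$, then $b-a\ge3$, and the part from position $a$ to position $b-1$ is a shorter counterexample. Hence the $w_i$ are distinct and the walk is a closing path, contrary to cleanness.

Now process the edges in increasing order. Call $x\in V(H)$ \emph{open} as long as $xx'$ has not been processed. For every $x\in V(H)$ we maintain a set $C_x\subseteq V$, initially empty, by the following rules.
\begin{itemize}
\item At a leaf edge $xx'$, add $\pi(x')$ to $C_x$.
\item At an inner edge $xy$, exactly one end is open, say $x$. Replace the pair $(C_x,C_y)$ by $(C_xC_y,\;C_xC_y\pi(x))$.
\end{itemize}
We claim that at all times
\begin{itemize}
\item[(i)] each $C_x$ is independent;
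\item[(ii)] each element of $C_x$ is the image of the last vertex of a descending walk from $x$ along processed edges, with at least one edge, and with at least two edges if $x$ is open.
\end{itemize}
The edge being processed is larger than all earlier edges, so it can be put in front of any walk in (ii) that starts at one of its ends. This shows that both rules preserve (ii).

For (i), let the current edge be $xy$ with $x$ open, where possibly $y=x'$. Let $c\in C_x$. Apply $(*)$ to the walk leading to $c$, and to the same walk preceded by $yx$. It shows that $c$ is adjacent to neither $\pi(x)$ nor $\pi(y)$. Thus
\begin{equation}\label{eq.indep}
C_x\pi(x)\text{ and }C_x\pi(y)\text{ are independent.}
\end{equation}
This settles the case of a leaf edge. If $xy$ is inner and $d\in C_y$, then $xy$ followed by the walk to $d$ is descending and has at least two edges. So $d$ is not adjacent to $\pi(x)$. Putting the reversed walk to $c$ in front gives a unimodal walk, so $d$ is not adjacent to $c$ either. Hence $C_xC_y\pi(x)$ is independent, and the claim is proved.

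Consider the sum $\sum_{x\in V(H)}h(\pi(x)\mid C_x)$, which starts at $\sum_x f(\pi(x))$. By \eqref{eq.indep} we may use \eqref{eq.edge} at each leaf edge and \eqref{eq.exchange} at each inner edge. So the sum drops by at least $1$ in each of the $N$ steps. At the end we discard the nonnegative terms with $x\notin R$. The vertices of $R$ are still open, so (ii) gives the last assertion.
\end{proof}

\begin{lemma}\label{lem.corona}
Let $\delta\ge3$ and $k\ge1$. Suppose that all degrees of $G$ are at most $\delta$ and that $G$ is a union of $k$ forests. Put
\begin{equation}\label{eq.gamma}
\gamma=\min\Bigl\{2\delta,\ 6k+2,\ \frac{4\delta}{\ln\delta}+14\Bigr\}.
\end{equation}
Then every immersion $\pi\colon H^*\to G$ with $g(\pi)\ge\gamma$ satisfies
\begin{equation}\label{eq.corona}
\sum_{x\in V(H)}f(\pi(x))\ge|V(H)|+|E(H)|.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $H$ by its bipartite double cover doubles both sides of \eqref{eq.corona} and keeps the image of $\pi$. So assume that $H$ is bipartite, with classes $X$ and $Y$. Put the leaf edges of $Y$ first, then the inner edges, and the leaf edges of $X$ last. Every order of the inner edges then gives a schedule with empty reserve. By Lemma \ref{lem.schedule}, it suffices to find a clean one.

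Suppose that every descending walk in $H$ has at most $m$ edges, where $m\ge2$. Then every unimodal path in $H^*$ has at most $2m$ edges. Indeed, it has at most $2m-1$ inner edges, which is enough unless both of its end edges are leaf edges. If both are at $Y$, the number of inner edges is even, hence at most $2m-2$. If one is at $X$, the inner edges form a monotone sequence, so there are at most $m\le2m-2$ of them. Consequently the schedule is clean if $g(\pi)\ge2m+2$.

\emph{Case 1: $g(\pi)\ge2\delta$.} The degrees in $H$ are at most $\delta-1$, so by K\H onig's theorem $E(H)$ splits into $\delta-1$ matchings. List them one after another. Then we can take $m=\delta-1$.

\emph{Case 2: $g(\pi)\ge6k+2$.} We order forests as in \cite{monotone}. Partition $E$ into $k$ forests and root their components. Give an edge of the $i$th forest the label $2i$ or $2i+1$, according to the parity of the depth of its end nearer the root. Order the edges of $H$ by the labels of their images, breaking ties arbitrarily.

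The image of a descending walk does not backtrack and has non-increasing labels. Its part in any one forest is therefore a path on which the label changes at most once. Two consecutive edges of this path can have the same label only at its vertex nearest the root. So the path has at most three edges, and we can take $m=3k$.

\emph{Case 3: $g(\pi)\ge4\delta/\ln\delta+14$.} By Case 1 we may assume $\delta\ge4$. Put $r=\lceil2\delta/\ln\delta\rceil+6$, so that $2r<g(\pi)$. Order the inner edges by independent uniform labels from $[0,1]$. A closing path $P$ has $\ell+2\ge2r$ edges for some $\ell$. Its $\ell$ \emph{middle} edges, that is, all but the first and the last, are inner. Let $A_P$ be the event that they form a unimodal sequence. Its probability is $2^{\ell-1}/\ell!$. If no $A_P$ occurs, the schedule is clean.

An inner edge $e$ is a middle edge of at most $\ell\,\delta^{\ell+2-r}$ closing paths with $\ell+2$ edges. To see this, orient $e$. Such a path is determined by the position of $e$ in it and by the cycle of length $\ell+3$ to which its image closes. Follow this cycle from $\pi(e)$ onwards. The next $\ell+2-r$ edges can be chosen in at most $\delta^{\ell+2-r}$ ways, and the last $r$ edges are then determined. For if there were two choices, their union would contain a cycle of length at most $2r$ with at most two edges outside $\pi(H^*)$, contradicting $2r<g(\pi)$.

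Put $x_P=(1+1/\delta)^\ell\Pr(A_P)$. For each inner edge, the sum of $x_P$ over the closing paths having it as a middle edge is at most
$$\frac{\delta^{2-r}}2\sum_{\ell\ge1}\frac{\ell\,(2\delta+2)^\ell}{\ell!}
=(\delta+1)\,\delta^{2-r}\mathrm e^{2\delta+2}
\le\frac{\mathrm e^2(\delta+1)}{\delta^4}\le\frac1{\delta+1}.$$
Write $Q\sim P$ if $Q\ne P$ and the two paths share a middle edge. The event $A_P$ is mutually independent of the remaining events, and
$$x_P\prod_{Q\sim P}(1-x_Q)\ge x_P\Bigl(1-\frac1{\delta+1}\Bigr)^\ell=\Pr(A_P).$$
This is the hypothesis of the general Lov\'asz Local Lemma \cite[Lemma 5.1.1]{alonspencer}. Hence with positive probability no $A_P$ occurs.
\end{proof}

\subsection{Graphs of large girth}

We now show that immersed coronas are dual to star covers. Call nonnegative weights $w_v$ $(v\in V)$ and $z_e$ $(e\in E)$ \emph{admissible} if
$$\sum_{e\in E(S)}z_e\le\sum_{v\in V(S)}w_v\qquad\text{for every star }S.$$

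\begin{lemma}\label{lem.dual}
For admissible integer weights on any graph $G$, there is an immersion $\pi\colon H^*\to G$ that maps at most $w_v$ vertices of $H$ to each $v$ and has $|E(H^*)|\ge\sum_e z_e$.
\end{lemma}

\begin{proof}
We may delete isolated vertices. Admissibility for the star with center $v$ and leaves $\{u\in N(v):z_{uv}>w_u\}$ gives
$$\sum_{u\in N(v)}\max\{z_{uv}-w_u,0\}\le w_v,$$
and this is trivial if there are no such leaves. So we can choose integers $t_{v,u}\ge\max\{z_{uv}-w_u,0\}$ with $\sum_{u\in N(v)}t_{v,u}=w_v$.

Take $w_v$ copies of each $v$ as the vertices of $H$. For each $u\in N(v)$, map the leaves of $t_{v,u}$ of these copies to $u$. For each edge $uv$, insert a matching of size $\min\{w_v-t_{v,u},\,w_u-t_{u,v}\}$ between the copies of $v$ whose leaf is not mapped to $u$ and the copies of $u$ whose leaf is not mapped to $v$. This defines an immersion. The number of edges of $H^*$ mapped to $uv$, leaf edges included, is $\min\{w_v+t_{u,v},\,w_u+t_{v,u}\}\ge z_{uv}$.
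\end{proof}

The fractional vertex cover number $\tau^*(G)$ is the minimum of $\sum_vx_v$ over all $x\ge0$ with $x_u+x_v\ge1$ for every edge $uv$.

\begin{theorem}\label{thm.girth}
Let $G=(V,E)$, with $E\neq\emptyset$, be a union of $k$ forests and have all degrees at most $\delta$, where $\delta\ge3$. Suppose that its girth is at least the number $\gamma$ in \eqref{eq.gamma}. Then for every perfect scheme on $G$ there is a star cover in which each vertex $v$ has load at most $f(v)$. Moreover,
$$\sigma(G)=1+\max_H\frac{|E(H)|}{|V(H)|},\qquad
\overline\sigma(G)=\frac{|E|+\tau^*(G)}{|V|},$$
where $H$ ranges over the graphs with at least one vertex whose corona has an immersion into $G$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq.corona} holds for every immersion into $G$. By Lemma \ref{lem.dual}, all admissible integer weights therefore satisfy
$$\sum_ez_e\le\sum_vw_vf(v).$$
Admissible weights form a rational polyhedral cone, so the same holds for real weights. By Farkas' lemma, this is exactly the condition for a star cover with loads at most $f(v)$ to exist.

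In the worst case, \eqref{eq.corona} gives $\sigma(G)\ge1+|E(H)|/|V(H)|$ for every $H$ under consideration. Conversely, let $s$ be the smallest possible maximal load of a star cover. It is attained with rational weights, so $\sigma(G)\le s$. Linear programming duality and scaling give admissible integer weights with $\sum_ez_e=s\sum_vw_v>0$. The graph $H$ of Lemma \ref{lem.dual} then satisfies $1+|E(H)|/|V(H)|\ge s\ge\sigma(G)$.

In the average case, it remains to show that the smallest total load of a star cover is $|E|+\tau^*(G)$. The total load equals
$$\sum_S\mu_S|E(S)|+\sum_S\mu_S.$$
The first sum is at least $|E|$. The second is at least $\tau^*(G)$, because placing the weight of each star on its center gives a fractional vertex cover.

For equality, take an optimal rational fractional vertex cover $x$. For each $v$ and each $\theta\in(0,x_v]$, consider the star centered at $v$ whose leaves are the neighbors $u$ with $x_v/(x_u+x_v)\ge\theta$, if there are any. Weight each star by the length of the set of values $\theta$ that produce it. Every edge gets weight exactly $1$, and $\sum_S\mu_S\le\tau^*(G)$.
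\end{proof}

If $G$ is a tree, every immersion of a connected graph is injective. Then $H$ can be taken to be a subtree in which each vertex has a neighbor outside, and we recover the value $2-1/c$ of \cite{trees}, where $c$ is the largest order of such a subtree. A triangle-free planar graph is a union of two forests by the theorem of Nash-Williams \cite{nw}. So Theorem \ref{thm.girth} applies to all planar graphs of girth at least $14$, whatever their degrees.

\begin{corollary}
Let $G$ have maximal degree $\delta\ge3$ and girth at least $\gamma$. Then $\sigma(G)=(\delta+1)/2$ if and only if the corona of some $(\delta-1)$-regular graph has an immersion into $G$. If $G$ is $\delta$-regular, then $\sigma(G)=\overline\sigma(G)=(\delta+1)/2$.
\end{corollary}

\begin{proof}
The graphs $H$ in Theorem \ref{thm.girth} have degrees at most $\delta-1$, which gives the first claim. A $\delta$-regular graph has $\tau^*(G)=|V|/2$, which gives the second.
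\end{proof}

\subsection{Random regular graphs in the worst case}

Let $G$ be uniformly distributed among the $\delta$-regular graphs on $n$ labeled vertices, where $\delta n$ is even. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. We consider two regimes, each with its own parameters $L$ and $M$.
\begin{itemize}
\item[(A)] $\delta\ge3$ is fixed, $L=4\delta$ and $M=\sqrt{\ln n}$.
\item[(B)] $\delta\to\infty$ with $\delta\le\frac19\ln n$, $L=4\delta/\ln\delta+14$ and $M=2L+3$.
\end{itemize}
A cycle is \emph{short} if its length is at most $L$. Let $V_0$ and $E_0$ be the sets of vertices and edges on short cycles, and let $V_1$ be the set of vertices at distance $1$ from $V_0$.

Let $\lambda$ be the largest absolute value of an adjacency eigenvalue of $G$, after removing one copy of $\delta$. With high probability, $\lambda\le2\sqrt{\delta-1}+0.1<\delta$ in regime (A) by Friedman's theorem \cite{friedman}, and $\lambda=O(\sqrt\delta)$ in regime (B) by \cite{cgj}. The next lemma is a standard use of switchings, see \cite{wormald}.

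\begin{lemma}\label{lem.sparse}
In both regimes, with high probability no connected subgraph on at most $M$ vertices contains two cycles. In regime (A), with high probability $|V_0|\le\ln\ln n$.
\end{lemma}

\begin{proof}
Let $F$ be a set of at most $\ln n$ pairs of vertices, and let $uv\in F$. In a regular graph containing $F$, choose an oriented edge $xy\notin F$ with $x,y\notin N(u)\cup N(v)$. For large $n$ there are at least $\delta n/2$ choices. Replace $uv,xy$ by $ux,vy$. The result is a regular graph containing $F-uv$, and it arises in at most $\delta^2$ ways. By induction, $\Pr(F\subseteq E)\le(2\delta/n)^{|F|}$.

A minimal connected graph with two cycles consists of a spanning path and two further edges. The expected number of these on at most $M$ vertices is at most
$$\sum_{j\le M}n^jj^4(2\delta/n)^{j+1}\le M^5(2\delta)^{M+1}/n.$$
The numerator is $n^{o(1)}$ in regime (A), and $\mathrm e^{(8+o(1))\delta}\le n^{8/9+o(1)}$ in regime (B). In regime (A) the expectation of $|V_0|$ is at most $\sum_{j\le L}(2\delta)^j=O(1)$. Both claims follow from Markov's inequality.
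\end{proof}

From now on we assume that $n$ is large and that $G$ satisfies Lemma \ref{lem.sparse} and the eigenvalue bounds. Since $M\ge2L+3$, the induced graph $G[V_0]$ is the disjoint union of the short cycles. For the same reason, every vertex of $V_1$ has exactly one neighbor in $V_0$, and every vertex outside $V_0\cup V_1$ has at most one neighbor in $V_1$. Put
$$G'=(V,E\setminus E_0),\qquad G''=G-(V_0\cup V_1).$$
A \emph{shift} of a graph is a permutation $\rho$ of its vertices such that $\rho(v)$ is adjacent to $v$ for every $v$. Shifts will tell us where to map the leaves of a corona.

\begin{lemma}\label{lem.shift}
In both regimes $G''$ has a shift. In regime (A) so does $G'$.
\end{lemma}

\begin{proof}
Suppose that the graph $F$ in question has no shift. By Hall's theorem there is a set $I$ whose neighborhood $J$ in $F$ has $|J|<|I|$. Choose $I$ minimal. The neighborhood of $I\setminus J$ lies in $J\setminus I$, so $I\cap J=\emptyset$ by minimality. Also by minimality, the bipartite graph $B$ formed by the edges of $F$ between $I$ and $J$ is connected. It has fewer than $2|I|$ vertices.

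In regime (B), $F=G''$ is an induced subgraph with minimal degree at least $\delta-1$. Thus $I$ is independent in $G$, and $B$ has average degree above $\delta-1$. By the expander mixing lemma, the average degree of any induced subgraph $G[U]$ differs from $\delta|U|/n$ by at most $\lambda$. Taking $U=I$ gives $\delta|I|/n\le\lambda$. Taking $U=I\cup J$ then gives $\delta-1\le3\lambda=O(\sqrt\delta)$, a contradiction.

In regime (A), let $m=O(\ln\ln n)$ be the number of edges of $G$ outside $F$. Then $|E(B)|\ge\delta|I|-2m$, so at most $4m$ edges of $G$ outside $B$ meet $I\cup J$. Let $x$ be the vector equal to $1$ on $I$, to $-1$ on $J$ and to $0$ elsewhere. Then
$$(\delta-\lambda)|V(B)|\le\sum_{uv\in E}(x_u+x_v)^2\le16m.$$
Hence $B$ has $O(\ln\ln n)=o(M)$ vertices.

Call a vertex of $F$ \emph{deficient} if its degree in $F$ is less than $\delta$. Such a vertex has degree at least $\delta-2$. It is joined to a short cycle by a path of length at most two, and neither the path nor the cycle uses an edge of $F$. If $I$ contained two deficient vertices, adding their paths and cycles to $B$ would give a connected graph with two cycles and at most $M$ vertices. The same would happen if $I$ contained one deficient vertex and $B$ contained a cycle.

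So if $I$ contains a deficient vertex, then it contains only one, $B$ is a tree, and
$$\delta|I|-2\le|E(B)|=|V(B)|-1\le2|I|-2.$$
If it contains none, then $\delta|I|=|E(B)|\le|V(B)|<2|I|$, since $B$ has at most one cycle. Both are impossible for $\delta\ge3$.
\end{proof}

\begin{theorem}\label{thm.worst}
Let $3\le\delta=\delta(n)\le\frac19\ln n$. With high probability, a random $\delta$-regular graph $G$ on $n$ vertices satisfies
$$\sigma(G)=\frac{\delta+1}2.$$
\end{theorem}

\begin{proof}
By passing to subsequences it suffices to treat regimes (A) and (B). Let $\rho$ be a shift of $G''$. The graph $H$ has two vertices $v^+,v^-$ for each $v\notin V_0$, and both are mapped to $v$. There are such vertices, because $G[V_0]$ is $2$-regular. Join $u^+$ to $v^-$ whenever $uv\in E$, except when $u$ lies in $G''$ and $v=\rho(u)$.

For $v$ in $G''$, map the leaf of $v^+$ to $\rho(v)$ and the leaf of $v^-$ to $\rho^{-1}(v)$. For $v\in V_1$, map both leaves to the unique neighbor of $v$ in $V_0$. The neighbors of $v^\pm$ in $H^*$ are now mapped bijectively onto $N(v)$. So we have an immersion $\pi$, and $H$ is $(\delta-1)$-regular.

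Every edge of the image has an end outside $V_0$, so $g(\pi)>L\ge\gamma$. By Lemma \ref{lem.corona}, some vertex has $f(v)\ge1+(\delta-1)/2$. Theorem \ref{thm.stinson} gives the matching upper bound.
\end{proof}

\subsection{Random regular graphs in the average case}\label{sec.average}

In the average case every vertex counts, so we cannot avoid the short cycles. We put them in the reserve and treat them last. The constants in the next lemma come from known results on coronas of cycles. The ratio is $7/4$ for the triangle \cite{impossible} and $2$ for longer cycles \cite{leaves}. We prove the conditional version that we need.

\begin{lemma}\label{lem.sunlet}
Suppose that $G$ contains, as an induced subgraph, the corona of a cycle $v_1\dots v_\ell$ with leaves $p_1,\dots,p_\ell$. Let $C$ be an independent set that is disjoint from this subgraph and has no edge to it. Then
$$\sum_{i=1}^\ell h(v_i\mid C)\ge\begin{cases}2\ell&\text{if }\ell\ge4,\\ 2\ell-3/4&\text{if }\ell=3.\end{cases}$$
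\end{lemma}

\begin{proof}
Adding $C$ to a subset of the corona does not affect its independence, so we omit $C$ from all conditions. Indices are taken modulo $\ell$. For $\ell\ge4$, Lemma \ref{lem.exchange} gives
\begin{align*}
h(v_i)&\ge h(v_i\mid p_i)+1,\\
h(v_i)+h(v_{i-1}\mid p_{i-1})&\ge h(v_i\mid p_{i-1})+h(v_{i-1}\mid p_{i-1}v_i)+1,\\
h(v_i\mid p_{i-1})+h(v_{i+1}\mid p_{i+1}v_{i+2})&\ge h(v_i\mid p_{i-1}p_{i+1}v_{i+2})+1,\\
h(v_i\mid p_{i-1}p_{i+1}v_{i+2})&\ge1.
\end{align*}
The first and the last line use \eqref{eq.edge} for the edge $v_ip_i$, and the other two use \eqref{eq.exchange}. In the sum over all $i$ the conditional terms cancel, leaving $2\sum_ih(v_i)\ge4\ell$.

Let $\ell=3$ and $i\ne j$, and let $X$ be a set of leaves containing neither $p_i$ nor $p_j$. By \eqref{eq.edge} and then \eqref{eq.exchange},
$$h(v_i\mid X)+h(v_j\mid X)\ge h(v_i\mid X)+h(v_j\mid Xp_j)+1\ge h(v_i\mid Xp_j)+2.$$
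Three applications of this, followed by \eqref{eq.edge}, give
$$h(v_1)+2h(v_2)+h(v_3)\ge h(v_1\mid p_2)+h(v_3\mid p_2)+4\ge h(v_1\mid p_2p_3)+6\ge7.$$
Adding the three rotations of this inequality yields $4\sum_ih(v_i)\ge21$.
\end{proof}

The saving of $3/4$ at a triangle can also be realized inside Stinson's scheme.

\begin{lemma}\label{lem.triangle}
If a $\delta$-regular graph $G$ on $n$ vertices contains $t$ vertex-disjoint triangles, then $\overline\sigma(G)\le(\delta+1)/2-3t/(4n)$.
\end{lemma}

\begin{proof}
Choose distinct elements $\alpha_v$ $(v\in V)$ of a finite field $\mathbb F$. The secret is a uniform pair $(s_0,s_1)\in\mathbb F^2\times\mathbb F^2$, and each vertex has an independent uniform key $r_v=(a_v,b_v)\in\mathbb F^2$. In Stinson's scheme, $v$ receives $s_0+\alpha_vs_1+r_v$ and the keys of its neighbors. An independent set holds no key of its own members, so it learns nothing. The ends of an edge $uv$ know $r_u$ and $r_v$, and hence the secret. Each share has $2(\delta+1)$ symbols, while the secret has four.

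Orient each of the $t$ triangles cyclically. If $x$ has successor $y$ and predecessor $z$, replace the four symbols of $r_y,r_z$ in the share of $x$ by the three symbols
$$b_y,\qquad a_z,\qquad a_y+b_z.$$
Then $y$ holds $b_z$, $a_x$ and $a_z+b_x$, so $x$ and $y$ together still know $r_x$ and $r_y$. Edges outside these triangles are not affected. The new shares are functions of the old ones, so independent sets still learn nothing. In total we have saved $3t$ symbols.
\end{proof}

\begin{theorem}\label{thm.average}
Fix $\delta\ge3$. Let $G$ be a random $\delta$-regular graph on $n$ vertices, and let $t(G)$ be its number of triangles. With high probability,
$$\overline\sigma(G)=\frac{\delta+1}2-\frac{3\,t(G)}{4n}.$$
In particular, the probability that $G$ achieves the Stinson bound in the average case tends to $\exp(-(\delta-1)^3/6)$.
\end{theorem}

\begin{proof}
We are in regime (A). The triangles are vertex-disjoint, so Lemma \ref{lem.triangle} gives the upper bound.

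For the lower bound, let $\rho$ be a shift of $G'$. The vertex set of $H$ consists of two copies $V^+,V^-$ of $V$. Join $u^+$ to $v^-$ if $uv\in E(G')$ and $v\ne\rho(u)$. For $uv\in E_0$, add the edges $u^+v^+$ and $u^-v^-$. Map $v^\pm$ to $v$, the leaf of $v^+$ to $\rho(v)$, and the leaf of $v^-$ to $\rho^{-1}(v)$. This is an immersion $\pi$, and $H$ is $(\delta-1)$-regular. So $|E(H^*)|=(\delta+1)n$.

Let $R$ consist of both copies of $V_0$. Then $H[R]$ consists of two disjoint copies of each short cycle, and all other edges of $H$ run between $V^+$ and $V^-$. We define a schedule with reserve $R$ by listing
\begin{enumerate}
\item the leaf edges of $V^-\setminus R$;
\item the inner edges meeting $V^-\setminus R$;
\item the leaf edges of $V^+\setminus R$;
\item the inner edges between $V^+\setminus R$ and $V^-\cap R$.
\end{enumerate}
By K\H onig's theorem, parts 2 and 4 can each be listed as $\delta-1$ successive matchings. The whole schedule then consists of $2\delta$ successive matchings. So descending walks have at most $2\delta$ edges, and unimodal walks have at most $4\delta-1$. A unimodal closing path would therefore close to a short cycle. This is impossible, because all scheduled edges are mapped into $G'$. Thus the schedule is clean, and Lemma \ref{lem.schedule} provides independent sets $C_x$ for $x\in R$.

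Let $Z$ be a component of $H[R]$, and put $C=\bigcup_{x\in Z}C_x$. By Lemma \ref{lem.sparse}, the vertices within distance $2\delta$ of $\pi(Z)$ induce a graph consisting of the cycle $\pi(Z)$ and a tree rooted at each of its vertices. In particular, $\pi(Z^*)$ is an induced corona of this cycle.

Each $c\in C_x$ is reached from $\pi(x)$ by a non-backtracking walk in $G'$ of length between $2$ and $2\delta$. Its first step does not lead to $\pi(x')$, since $xx'$ is not scheduled. So $c$ lies in the tree rooted at $\pi(x)$, at depth at least two, and outside the branch containing $\pi(x')$. It follows that $C$ is independent, is disjoint from $\pi(Z^*)$, and has no edge to it.

Since $h(\pi(x)\mid C_x)\ge h(\pi(x)\mid C)$, Lemma \ref{lem.sunlet} shows that $\sum_{x\in Z}h(\pi(x)\mid C_x)$ is at least $|E(Z^*)|$, less $3/4$ if $Z$ is a triangle. The edges of the graphs $Z^*$ are exactly the unscheduled edges of $H^*$, and $2t(G)$ of the cycles $Z$ are triangles. Lemma \ref{lem.schedule} now gives
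$$2\sum_{v\in V}f(v)\ge(\delta+1)n-\frac34\cdot2t(G),$$
which is the required lower bound.

Finally, $t(G)$ converges in distribution to a Poisson variable with mean $(\delta-1)^3/6$, see \cite{bollobas,wormald}. This gives the last assertion.
\end{proof}

\section{Conclusion}

The inequality proved in \cite{source} for the corona of a cube holds for every immersed corona whose edges lie on no short cycle. On graphs of girth at least $\gamma$ these inequalities determine both information ratios. For fixed $\delta\ge3$, almost all $\delta$-regular graphs achieve the Stinson bound in the worst case, and their average ratio falls short of it only by the contribution of the triangles.

Some condition on cycles is necessary, since the $\delta$-dimensional cube has girth four and ratio $\delta/2$ \cite{cube}. We do not know whether girth of order $\delta/\ln\delta$ is needed, or whether girth at least some absolute constant forces every regular graph to achieve the bound for arbitrary perfect schemes.

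\end{document}
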